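\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf A Square-Root Law for Ride-Sharing Networks with Mixed Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ride-sharing networks in which human drivers receive a fixed share of each fare and choose where to wait. Such drivers can lose half of the revenue of a centrally controlled fleet. We ask how much of this loss is recovered when a fraction $\rho$ of the fleet is autonomous. First, we show that if autonomous vehicles copy the drivers' routing and are dispatched first, the worst-case share of the optimal revenue is exactly $(1+\sqrt\rho)/2$. This holds for arbitrary travel times, prices and concave matching functions. Next, we show that if drivers are dispatched first, the worst-case share is exactly $1/(2-\rho)$, even when the autonomous vehicles are routed optimally. Thus $1\%$ autonomy with priority gives the same guarantee as $18\%$ without it. No policy improves the square-root guarantee by $0.044$, or improves it to leading order at either end of the autonomy spectrum. Finally, we extend the law to drivers with finite lifetimes and to Nash equilibria of finite stochastic fleets.
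\end{abstract}

\section{Introduction}

A ride-sharing platform can send an autonomous vehicle (AV) wherever it is needed. A human driver goes wherever she expects to earn the most, which may be a long queue at an airport while riders elsewhere go unserved. Fleets are expected to contain both kinds of vehicle for many years. It is therefore important to know how much control over the whole network a limited number of AVs provides.

Wei, Rodriguez, Pedarsani and Coogan \cite{Wei19} introduced a network model of mixed autonomy, building on \cite{BCS}. They assume that drivers are dispatched before AVs. The sequel \cite{Wei20} also considers AV priority and a proportional rule, and reports that the three rules give the same optimal profit. In these papers the platform sets a separate compensation at every location, which in effect pays drivers for their time. Drivers are then as easy to direct as AVs, so the models cannot measure the value of control. That value appears once drivers are paid a share of the fare.

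Research on drivers paid in this way began with two locations. Af\`eche, Liu and Maglaras \cite{ALM} showed that withholding demand at a crowded location can induce drivers to relocate, and Benjaafar, Wang and Yang \cite{BWY} studied a mixed fleet. For general networks without AVs, Courcoubetis and Dimakis \cite{CD} characterized equilibria by a convex program and proved that the price of anarchy is $2$ when drivers never exit. The closest work to ours is by Gao, Wu, Dimakis and Courcoubetis \cite{Gao}, who pose the control of a mixed fleet on a general network as a nonconvex bilevel program. They give numerical methods, prove that a greedy policy loses at most $20\%$ on two locations, and conjecture the same bound in general. We know of no earlier bound for general networks that quantifies how AVs reduce the price of anarchy.

The question is analogous to Stackelberg routing, where a leader controls part of the traffic \cite{KLO,Rough}. There, no strategy gives a constant price of anarchy on general networks with arbitrary latencies, although a bicriteria bound is known \cite{BHS}. Priced priority in routing games is studied in \cite{LSU}.

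In this paper, we determine the value of control as a function of the autonomous fraction $\rho$, and find that it depends strongly on the priority rule. We measure revenue relative to a fully controlled fleet of the same composition. For drivers who do not exit, the worst-case ratios are as follows.
\begin{enumerate}
\item If AVs imitate the drivers and have priority, the ratio is exactly $(1+\sqrt\rho)/2$.
\item If AVs are routed optimally but drivers have priority, it is exactly $1/(2-\rho)$. The proportional rule does no better.
\item Under any routing and any dispatch rule, it is at most $(1+\sqrt\rho)/2+\Delta(\rho)$, where $\Delta<0.044$ and $\Delta$ is of lower order as $\rho\to0$ and as $\rho\to1$.
\end{enumerate}
The square root has a simple cause. If drivers are moving for only a small part of their time, an AV that skips the queues does the work of many drivers. The loss from selfish behavior approaches one half only in that same situation.

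The paper is organized as follows. Section~\ref{sec:model} defines the model, and Section~\ref{sec:imit} proves the square-root law. Section~\ref{sec:priority} treats the other priority rules. Section~\ref{sec:limits} bounds all policies and finds the exact leading term under driver turnover on equidistant networks. Section~\ref{sec:finite} treats finite fleets. Section~\ref{sec:num} gives numerical values and a counterexample to the conjecture of \cite{Gao}, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}
\label{sec:model}

We keep the stationary demand, origin-based prices and driver turnover of \cite{Wei19}, and make three changes.
\begin{enumerate}
\item Drivers receive a common share $\gamma$ of every fare.
\item Travel times are arbitrary.
\item Vehicles wait for riders in continuous time, as in \cite{ALM,CD,Gao}.
\end{enumerate}
Prices are given. Our guarantees hold for all prices, including those that a fully controlled fleet would choose.

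\subsection{Model Definition}

A \emph{network} has $n$ locations and the following parameters.
\begin{itemize}
\item $\tau_{ij}$, the travel time from $i$ to $j$. These times satisfy the triangle inequality, with $\tau_{ii}=0$ and $\tau_{ij}>0$ for $i\ne j$. The network is \emph{equidistant} if $\tau_{ij}=1$ for all $i\ne j$.
\item $\alpha_{ij}$, the fraction of riders at $i$ who travel to $j$, with $\alpha_{ii}=0$. We write $\mathbf A=[\alpha_{ij}]$ and $\tau_i=\sum_j\alpha_{ij}\tau_{ij}$.
\item $p_i>0$, the price of a ride from $i$, and $d_i\ge0$, the demand rate at that price. We assume $d\neq0$.
\item $C_i(u)$, the mass of waiting vehicles needed to pick up riders at rate $u\in[0,d_i]$. It is continuous, convex and nondecreasing with $C_i(0)=0$, as is the inverse of a concave matching function. We write $C_i'$ for its right derivative. The network is \emph{frictionless} if every $C_i$ is zero.
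\item $\beta\in(0,1]$, the probability that a driver stays after completing a ride. New drivers enter where they wish. AVs never exit.
\end{itemize}
The fleet consists of a mass $\rho\in(0,1)$ of AVs and a mass $1-\rho$ of drivers. A waiting mass $Q$ \emph{supports} the rate $u$ at $i$ if $Q=C_i(u)$, or if $u=d_i$ and $Q\ge C_i(d_i)$.

A \emph{ride vector} $v\ge0$ lists a pickup rate for each location. Locations with $d_i=0$ are only drop-off points. Ride vectors vanish there, and we omit these locations from all statements about waiting. The least mass of moving drivers that carries $v$ is
\begin{align}
\nonumber T_\beta(v)=\sum_i\tau_iv_i+\min_{y\ge0}\ &\sum_{j,i}\tau_{ji}y_{ji}\\
\nonumber \text{s.t. }&\sum_iy_{ji}=\beta(\mathbf A^Tv)_j\quad\forall j\\
&\sum_jy_{ji}\le v_i\quad\forall i.\label{eq:T}
\end{align}
Here $y_{ji}$ is the rate at which vehicles finish a ride at $j$ and next wait at $i$. Entering drivers fill the slack in the last constraint. The corresponding mass of AVs is $T_1(v)$. Let
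\[
\kappa=\sup_{v\ne0}\,T_1(v)/T_\beta(v),
\]
so that $\kappa=1$ when $\beta=1$.

\begin{lemma}
\label{lem:T}
The function $T_\beta$ is piecewise linear, positively homogeneous and subadditive, and $\sum_i\tau_iv_i\le T_\beta(v)\le T_1(v)$. The function $T_1$ is nondecreasing. If travel times are symmetric, then $\kappa\le2$. In an equidistant network,
\begin{equation}
\label{eq:equi}
T_\beta(v)=\sum_i\max\{v_i,\beta(\mathbf A^Tv)_i\}
\end{equation}
and $\kappa\le2-\beta$.
\end{lemma}
\begin{proof}
The linear program \eqref{eq:T} is feasible and its right-hand side is linear in $v$, which gives the first three properties. If $y$ is feasible for $T_1$, then $\beta y$ is feasible for $T_\beta$.

By the triangle inequality, the minimum in $T_1(v)$ is the least cost of any flow of empty vehicles with net outflow $\mathbf A^Tv-v$. If $v'\le v$, driving the omitted rides empty turns such a flow for $v$ into one for $v'$ with the same total travel. Hence $T_1$ is nondecreasing. With symmetric times, returning each vehicle to the origin of its ride gives $T_1(v)\le2\sum_i\tau_iv_i$.

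In an equidistant network it is optimal to take $y_{ii}=\min\{v_i,\beta(\mathbf A^Tv)_i\}$. This gives \eqref{eq:equi}, and hence $T_1(v)\le T_\beta(v)+(1-\beta)\sum_iv_i\le(2-\beta)T_\beta(v)$.
\end{proof}

\subsection{Equilibrium Definition}

Let $h$ and $a$ be the ride vectors of the drivers and the AVs. Let $w_i\ge0$ be a driver's expected wait at $i$, and let $z_i\ge0$ be the mass of AVs waiting there. By Little's law, a mass $w_ih_i$ of drivers waits at $i$.

Let $\lambda>0$ be the drivers' outside wage per unit time, divided by $\gamma$. At equilibrium no plan of entry and relocation pays more than the outside wage, and the plans in use pay exactly that wage:
\begin{equation}
\label{eq:br}
p\cdot v\le\lambda\,[T_\beta(v)+w\cdot v]\quad\forall v\ge0,
\end{equation}
with equality at $v=h$. The platform sets $\gamma$ to attract the required mass of drivers, so
\begin{equation}
\label{eq:mass}
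T_\beta(h)+w\cdot h=1-\rho,\qquad p\cdot h=\lambda(1-\rho).
\end{equation}
The same conditions describe a fixed population of drivers who maximize their earning rates at any given $\gamma>0$. We will often use the consequence
\begin{equation}
\label{eq:drop}
p\cdot v-\lambda T_\beta(v)\le p\cdot h-\lambda T_\beta(h)\quad\text{if }w\cdot v\le w\cdot h.
\end{equation}
In particular, \eqref{eq:drop} applies whenever $0\le v\le h$.

\begin{definition}
An \emph{outcome} is a tuple $(a,z,h,w,\lambda)$ that satisfies \eqref{eq:br}, \eqref{eq:mass}, $a+h\le d$, $z_i+w_ih_i\ge C_i(a_i+h_i)$ for all $i$, and
\begin{equation}
\label{eq:av}
T_1(a)+\textstyle\sum_iz_i\le\rho.
\end{equation}
Its \emph{revenue} is $p\cdot(a+h)$.
\end{definition}

This definition allows the platform to allocate or withhold the requests at each location as it wishes. The three rules of \cite{Wei19,Wei20} are special cases. Under each of them, $z_i+w_ih_i$ supports $a_i+h_i$. In addition:
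\begin{itemize}
\item under \emph{AV priority}, $z_i$ supports $a_i$;
\item under \emph{driver priority}, $w_ih_i$ supports $h_i$;
\item under the \emph{proportional rule}, all vehicles wait equally long, so $z_i=w_ia_i$.
\end{itemize}
Where $h_i=0$, the value $w_i$ is the wait of a first driver. It equals $C_i'(0)$ if drivers have priority or if $a_i=0$.

The benchmark is the revenue of the same fleet under full control:
\begin{align}
\nonumber \OPT=\max_{a,h\ge0}\ &p\cdot(a+h)\\
\nonumber\text{s.t. }&a+h\le d,\ \ T_1(a)\le\rho,\ \ T_\beta(h)\le1-\rho\\
\nonumber &T_1(a)+T_\beta(h)+\textstyle\sum_iC_i(a_i+h_i)\le1.
\end{align}
The fleet costs the same in the benchmark and in every outcome, so lost revenue equals lost profit. Our ratios, however, are ratios of revenues. By Lemma~\ref{lem:T}, the optimal total ride vector $g^*$ satisfies
\begin{equation}
\label{eq:gstar}
p\cdot g^*=\OPT,\qquad T_\beta(g^*)+\textstyle\sum_iC_i(g_i^*)\le1.
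\end{equation}

\section{Imitation with AV Priority}
\label{sec:imit}

Consider the following policy. After each ride, an AV chooses its next location with the same probabilities as the drivers. When a driver would exit and be replaced, the AV drives to the place where the replacement would enter. AVs are always dispatched first. The platform does not optimize their routes.

\begin{definition}
An \emph{imitation equilibrium} is an outcome under AV priority in which \eqref{eq:av} holds with equality and $a=tg$, $h=(1-t)g$ for some ride vector $g$ and some $t\in(0,1)$.
\end{definition}

The AVs' share $t$ of rides is determined at equilibrium and can be much larger than $\rho$. If $T_1(d)+\sum_iC_i(d_i)\le\rho$, the AVs alone can serve all demand and earn $\OPT$. We first show that an imitation equilibrium exists in every other case. The proof combines the potential of \cite{Beck} with the logarithmic term of \cite{CD}.

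\begin{lemma}
\label{lem:exist}
If $T_1(d)+\sum_iC_i(d_i)>\rho$, an imitation equilibrium exists.
\end{lemma}
\begin{proof}
For $t\in[0,1)$ let
\[
\psi_i^t(u)=\frac{C_i(u)-C_i(tu)}{(1-t)u},\qquad\psi_i^t(0)=C_i'(0).
\]
This is the average of $C_i'$ over $[tu,u]$. It is therefore continuous and nondecreasing in $u$, and at most $C_i'(u)$ for $u<d_i$. On $0\le g\le d$ consider the concave function
\[
\Phi_t(g)=\frac{1-\rho}{1-t}\log(p\cdot g)-T_\beta(g)-\sum_i\int_0^{g_i}\psi_i^t(u)\,du.
\]
Let $g$ be a maximizer and set $\lambda=(1-t)\,p\cdot g/(1-\rho)$. The optimality conditions give $\nu\ge0$ with $\nu\cdot(d-g)=0$ such that, for $w_i=\psi_i^t(g_i)+\nu_i$, the vector $g$ maximizes
\[
p\cdot v/\lambda-T_\beta(v)-w\cdot v
\]
over $v\ge0$. By homogeneity the maximum is zero. Hence $h=(1-t)g$ satisfies \eqref{eq:br} and \eqref{eq:mass}.

Put $a=tg$ and $z_i=C_i(tg_i)$. Then $z_i$ supports $a_i$, and $z_i+w_ih_i=C_i(g_i)+\nu_ih_i$ supports $g_i$. Also $w_i=C_i'(0)$ where $g_i=0$. It remains to make the AV mass
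\[
Z(t,g)=tT_1(g)+\textstyle\sum_iC_i(tg_i)
\]
equal to $\rho$.

We have $Z=0$ at $t=0$. The last two terms of $\Phi_t$ are bounded uniformly in $t$, so all maximizers tend to $d$ as $t\to1$. Thus $Z>\rho$ at the maximizers for some $t_1<1$. The function $\Phi_t(g)$ is jointly continuous, with value $-\infty$ at $g=0$. The set of pairs $(t,g)$ with $t\in[0,t_1]$ and $g$ maximizing $\Phi_t$ is therefore compact. Its fibers over $[0,t_1]$ are nonempty and convex, so it is connected. Hence $Z$ takes the value $\rho$ on it.
\end{proof}

The next lemma is where priority is used.

\begin{lemma}
\label{lem:key}
In an imitation equilibrium, for all $i$ and $u\in[0,d_i]$,
\[
w_iu-C_i(u)\le w_ig_i-z_i/t.
\]
\end{lemma}
\begin{proof}
We drop the index $i$. If $g=0$, then $z=0$ and $w=C'(0)$, and the claim follows from convexity.

Let $g>0$. Since $tg<d$, AV priority gives $z=C(tg)$. With $\sigma=z/(tg)$, the claim reads
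\[
C(u)\ge\sigma g+w(u-g).
\]
Let $\ell(u)=C(tg)+w(u-tg)$. Then $\ell(g)=z+wh$ supports $g$. Thus $\ell(g)\ge C(g)$, with equality if $g<d$. Convexity gives $C(u)\ge\sigma u$ for $u\ge tg$. In particular $\ell(g)\ge\sigma g$, and so $w\ge\sigma$.

For $u\in[tg,g]$ we get $C(u)\ge\sigma u\ge\sigma g+w(u-g)$. For $u$ outside this interval, convexity gives $C(u)\ge\ell(u)=\ell(g)+w(u-g)$, which again suffices.
\end{proof}

We now prove the main result. As in the variational approach to selfish routing \cite{CSS}, we test the equilibrium condition at the optimum.

\begin{thm}
\label{thm:main}
In every network, every imitation equilibrium has revenue at least
\begin{equation}
\label{eq:main}
\frac{1-\rho}{1-\rho+\big(1-\sqrt{\rho/\kappa}\big)^2}\,\OPT.
\end{equation}
In particular, if $\beta=1$, its revenue is at least
\[
\frac{1+\sqrt\rho}{2}\,\OPT.
\]
\end{thm}
\begin{proof}
Let $B=T_\beta(g)+w\cdot g$. By \eqref{eq:mass}, $B=(1-\rho)/(1-t)$ and the revenue is $\lambda B$. Applying \eqref{eq:br}, \eqref{eq:gstar} and Lemma~\ref{lem:key} in turn,
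\begin{align*}
\OPT/\lambda&\le T_\beta(g^*)+w\cdot g^*\\
&\le1+\textstyle\sum_i[w_ig_i^*-C_i(g_i^*)]\\
&\le1+w\cdot g-\textstyle\sum_iz_i/t\\
&=1+B-\big[T_\beta(a)+\textstyle\sum_iz_i\big]/t.
\end{align*}
Since \eqref{eq:av} is an equality, the last bracket is at least $\rho/\kappa$. Therefore
\[
\frac{\OPT}{\lambda B}\le1+\frac{(1-t)\big(1-\frac{\rho}{\kappa t}\big)}{1-\rho}
\le1+\frac{\big(1-\sqrt{\rho/\kappa}\big)^2}{1-\rho},
\]
where the second step uses $t+\rho/(\kappa t)\ge2\sqrt{\rho/\kappa}$. For $\kappa=1$ the right-hand side equals $2/(1+\sqrt\rho)$.
\end{proof}

By Lemma~\ref{lem:T}, the ratio in \eqref{eq:main} is at least $\frac12+\sqrt{\rho/8}-O(\rho)$ for all symmetric travel times and all $\beta$.

\section{When Does Priority Matter?}
\label{sec:priority}

We next show that the gain is only linear in $\rho$ unless AVs are allowed to wait less than drivers. This is so however well the AVs are routed.

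\begin{thm}
\label{thm:hv}
\
\begin{enumerate}
\item If $\beta=1$, every network has an outcome under driver priority with revenue at least $\OPT/(2-\rho)$.
\item For every $\beta$ and $0<\epsilon\le1-\rho$, there is a frictionless equidistant network in which every outcome with $z_i\ge w_ia_i$ for all $i$ has revenue at most $\OPT/(2-\rho-\epsilon)$. This includes every outcome under driver priority or the proportional rule.
\end{enumerate}
\end{thm}
\begin{proof}
Under driver priority the drivers are unaffected by the AVs. Take any equilibrium $(h,w,\lambda)$ of the drivers alone. One exists by the case $t=0$ of the construction in Lemma~\ref{lem:exist}.

We have $w_iu-C_i(u)\le w_ih_i$ for all $u\in[0,d_i]$. This is clear for $u\le h_i$, and for $u>h_i$ convexity gives $C_i(u)\ge w_iu$. By \eqref{eq:br}, \eqref{eq:gstar} and \eqref{eq:mass},
\[
\OPT\le\lambda(1+w\cdot h)\le\lambda(2-\rho).
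\]
Let $a=\rho(g^*-h)^+$ and $z_i=C_i(h_i+a_i)-C_i(h_i)$. Then $z_i+w_ih_i$ supports $a_i+h_i$. Convexity gives $z_i\le\rho\,C_i(g_i^*)$, and monotonicity gives $T_1(a)\le\rho\,T_1(g^*)$. Thus \eqref{eq:av} holds. The revenue is at least
\[
\rho\,\OPT+(1-\rho)\,p\cdot h\ge\Big(\rho+\frac{(1-\rho)^2}{2-\rho}\Big)\OPT=\frac{\OPT}{2-\rho}.
\]

For the second part, take four locations. Locations $1$ and $2$ send riders to each other, each with demand $\epsilon/2$ and price $(1-\rho)/\epsilon$. Locations $3$ and $4$ send riders to each other, each with demand $1$ and price $1$. A controlled fleet serves the first pair with mass $\epsilon$ and uses the remaining mass on the second. Hence $\OPT\ge2-\rho-\epsilon$.

By \eqref{eq:equi}, $T_\beta$ is additive over the two pairs. If $\lambda>1$, then \eqref{eq:drop} forces $h_3=h_4=0$. This gives $\lambda(1-\rho)=p\cdot h\le1-\rho$, a contradiction. So $\lambda\le1$. If $z_i\ge w_ia_i$ for all $i$, then \eqref{eq:br} at $v=a$ gives $p\cdot a\le\lambda\rho$, and the revenue is at most $1$.

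The proportional rule has $z_i=w_ia_i$. Under driver priority in a frictionless network, $w_i>0$ implies $h_i=d_i$ and $a_i=0$. Both rules therefore satisfy the condition.
\end{proof}

\section{Limits of Arbitrary Policies}
\label{sec:limits}

We now show that Theorem~\ref{thm:main} is tight for $\beta=1$, and that optimal routing and withholding of demand add little to it in the worst case. Define
\[
\Delta(\rho)=\min\left\{\frac{\rho(1-\sqrt\rho)}{4-2\rho},\ \frac{(1-\sqrt\rho)^2}{4}\right\}.
\]
The first term increases on $[0,0.36]$ and the second decreases on $[0,1]$. Evaluating both at $0.36$ gives $\Delta<0.044$. Also, $\Delta=O(\rho)$ as $\rho\to0$ and $\Delta=O((1-\rho)^2)$ as $\rho\to1$.

Our examples lie on a two-way ring. Suppose that the arc from $i$ to $i+1$ has length $\ell_i$, at most half the circumference, and that riders at $i$ travel to $i+1$. The net flow of vehicles must have the same value $k$ on every arc. By linear programming duality,
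\begin{align}
\nonumber T_1(v)&=\min_k\sum_i\ell_i\,(v_i+|k-v_i|)\\
&=\max\Big\{\pi\cdot v:\ 0\le\pi\le2\ell,\ \sum_i\pi_i=\sum_i\ell_i\Big\}.\label{eq:ring}
\end{align}

\begin{thm}
\label{thm:upper}
Let $\beta=1$. For every $\rho$, each of the following holds in some frictionless network with three locations and symmetric travel times.
\begin{enumerate}
\item An imitation equilibrium has revenue exactly $\frac{1+\sqrt\rho}2\,\OPT$.
\item Every outcome has revenue at most $\big(\frac{1+\sqrt\rho}2+\Delta(\rho)\big)\OPT$.
\end{enumerate}
\end{thm}
\begin{proof}
For $\mu,\eta\in(0,1)$, take the ring with $d=(1,1,1)$ and
\begin{gather*}
\ell=\Big(\frac\mu2,\frac{2-\mu}4,\frac{2-\mu}4\Big),\qquad
\pi^0=\Big(\mu,\frac{1-\mu}2,\frac{1-\mu}2\Big),\\
p=\eta\,\pi^0+(1-\eta)e_1,
\end{gather*}
where $e_1=(1,0,0)$. Since $T_1(d)=p\cdot d=1$, we have $\OPT=1$. Both $\pi^0$ and $(0,\frac12,\frac12)$ are feasible in \eqref{eq:ring}, and $T_1(e_1)=\mu$. In particular,
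\begin{equation}
\label{eq:dual}
p\cdot v\le\eta\,T_1(v)+(1-\eta)v_1,
\end{equation}
with equality at $v=e_1$.

For the first part, let $\mu=\sqrt\rho$ and $\eta=\frac12$. By \eqref{eq:dual}, the values $g=w=e_1$, $t=\sqrt\rho$, $z=0$ and $\lambda=\frac12$ form an imitation equilibrium. Its revenue is $p_1=(1+\sqrt\rho)/2$.

For the second part, consider any outcome and let $W$ be its revenue.

\underline{Case 1:} $\lambda>\eta$. Using $T_1(h)\ge\pi^0\cdot h$ and \eqref{eq:drop} with $v=h_1e_1$, we find $h_2=h_3=0$. Since $(a_2+a_3)/2\le T_1(a)\le\rho$,
\begin{equation}
\label{eq:c1}
W\le p_1+\eta(1-\mu)\rho=1-\eta(1-\mu)(1-\rho).
\end{equation}

\underline{Case 2:} $\lambda\le\eta$. By \eqref{eq:dual},
\begin{equation}
\label{eq:c2}
W\le\lambda(1-\rho)+\eta\rho+(1-\eta)a_1,
\end{equation}
where $a_1\le\rho/\mu$ and $a_1\le1-h_1$.

First choose $\mu=\sqrt\rho$ and $\eta=1/(2-\rho)$. With $a_1\le\sqrt\rho$, both cases give
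\[
W\le1-\frac{(1-\sqrt\rho)(1-\rho)}{2-\rho}=\frac{1+\sqrt\rho}2+\frac{\rho(1-\sqrt\rho)}{4-2\rho}.
\]

Next choose $\mu=\eta=\frac12$, so that $p=(\frac34,\frac18,\frac18)$. We claim that
\[
W\le1-\frac{1-\rho}4=\frac{1+\sqrt\rho}2+\frac{(1-\sqrt\rho)^2}4.
\]
In Case 1 this is \eqref{eq:c1}. In Case 2, by \eqref{eq:c2}, it suffices to show that
\begin{equation}
\label{eq:c3}
\lambda(1-\rho)-h_1/2\le(1-\rho)/4.
\end{equation}
This is clear if $\lambda\le\frac14$, so let $\frac14<\lambda\le\frac12$.

Suppose $\max\{h_2,h_3\}>h_1$, and lower the largest coordinates of $h$ by a small $\epsilon>0$. If one coordinate is lowered, then by \eqref{eq:ring} $T_1$ falls by $3\epsilon/4$, while revenue falls by $\epsilon/8$. If two are lowered, the decreases are $\epsilon$ and $\epsilon/4$. Either change contradicts \eqref{eq:drop}. Hence $h_2,h_3\le h_1$, and $\lambda(1-\rho)=p\cdot h\le h_1$. The left side of \eqref{eq:c3} is then at most $\lambda(1-\rho)/2\le(1-\rho)/4$.

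Taking the better of the two choices of $(\mu,\eta)$ completes the proof.
\end{proof}

For the equidistant networks and finite lifetimes of \cite{Wei19}, imitation also attains the best possible leading term.

\begin{thm}
\label{thm:turn}
Fix $\beta\in(0,1]$. The infimum, over equidistant networks, of the best revenue of an outcome divided by $\OPT$ is
\[
\frac12+\frac12\sqrt{\frac{\rho}{2-\beta}}+O(\rho)\qquad\text{as }\rho\to0.
\]
\end{thm}
\begin{proof}
The lower bound follows from Lemmas~\ref{lem:T} and~\ref{lem:exist} and Theorem~\ref{thm:main}.

For the upper bound, let $\rho\le\frac14$ and take a frictionless network with two parts. The first is a pair of locations that send riders to each other with demand $1$ and price $1$. The second is a path $0,1,\dots,L$. At each $j<L$ there is demand $\sigma\beta^j$ for rides to $j+1$, and there is none at $L$. The price is $2K$ at $0$ and $K$ elsewhere on the path.

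Let $d^P$ be the demand on the path. By \eqref{eq:equi},
\[
\kappa_L:=\frac{T_1(d^P)}{T_\beta(d^P)}=\frac{1+\sum_{j=0}^{L-1}\beta^j}{\sum_{j=0}^{L}\beta^j}\longrightarrow2-\beta
\]
as $L\to\infty$. Let $x=\sqrt{\rho/\kappa_L}$ and $K=x/\rho\ge1$. Again by \eqref{eq:equi}, $p\cdot v\le KT_1(v)$ for all $v$, with equality at $d^P$. Choose $\sigma$ so that $p\cdot d^P=1+x$. Then
\[
T_\beta(d^P)=\frac{1+x}{K\kappa_L}=x(1+x)\le1-\rho.
\]
Serving the path with drivers and the pair with all other vehicles gives $\OPT\ge2-x^2$.

Now take any outcome. If $\lambda\le1$, its revenue is at most $1-\rho+K\rho\le1+x$. If $\lambda>1$, drivers avoid the pair by \eqref{eq:drop}, and the revenue is at most $1+x+\rho$. The ratio is thus at most $(1+x+\rho)/(2-x^2)$. Letting $L\to\infty$ gives the claim.
\end{proof}

\section{Finite Fleets}
\label{sec:finite}

We now show that the square-root law survives when demand is random and each driver affects the queues. Let $\beta=1$, and consider $N$ drivers and $M$ AVs, with $\rho=M/(N+M)$. Requests at $i$ form a Poisson process of rate $d_i$. Travel times are independent and exponential with means $\tau_{ij}$.

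Let $\OPT$ be the benchmark of the frictionless network with fleet mass $N+M$. By flow balance and Little's law, it bounds the long-run revenue of every centralized policy (cf.\ \cite{Brav}). Assume $T_1(d)>M$. By rescaling Lemma~\ref{lem:exist}, fix an imitation equilibrium $(a,0,h,w,\lambda)$ for these fleet masses.

The platform implements priority by reserving requests. Each location has one first-come-first-served queue for AVs and one for drivers. A request at $i$ is sent to the AV queue with probability $a_i/d_i$, and otherwise to the driver queue. It is lost if that queue is empty. Drivers thus receive requests at the rates $b=d-a$.

A driver chooses the probabilities with which she joins each queue after each drop-off. These do not depend on current queue lengths. To describe her choices, let $Y$ be the polytope of all $y\ge0$ such that $v_i=\sum_jy_{ji}$ defines a ride vector with
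\[
\textstyle\sum_iy_{ji}=(\mathbf A^Tv)_j\quad\forall j,\qquad p\cdot v=1.
\]
Each $y\in Y$ defines a Markov chain on the queues with $v_i>0$, and $v$ is a stationary measure of this chain. We call $y$ a \emph{route} if the chain is irreducible. Splitting into recurrent classes shows that every $y\in Y$ is a convex combination of routes. Each driver chooses a route to maximize her long-run fares per unit time.

\begin{thm}
\label{thm:finite}
The drivers' game has a pure Nash equilibrium. The AVs can be routed so that, at every pure Nash equilibrium, the long-run revenue is at least
\[
\frac{1+\sqrt\rho}2\,\OPT-\sqrt{2nD\,\OPT},\qquad D=\max_i\frac{p_i}{\tau_i}.
\]
\end{thm}
\begin{proof}
Let $v_k$ be the ride vector of driver $k$'s route $y^k$, and let $\sigma_k=\sum_i\tau_iv_{ki}+\sum_{j,i}\tau_{ji}y^k_{ji}$ be her travel time per unit of fare. Then $\sigma_k\ge T_1(v_k)\ge1/D$.

\underline{Step 1: Product form.} Any set $S$ of drivers forms a closed multiclass network. The queues are exponential single-server stations with rates $b_i$, and trips are infinite-server stations. By the product-form theorem \cite{BCMP}, the stationary probability that the set $S_0$ is traveling and the set $S_i$ waits at $i$, for each $i$, is
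\[
\frac1{G_S}\prod_{k\in S_0}\sigma_k\ \prod_i\Big(|S_i|!\prod_{k\in S_i}\frac{v_{ki}}{b_i}\Big).
\]
Following \cite{MM}, let $\xi_i$ be independent unit exponential variables, so that $\E\xi_i^m=m!$. Then
\[
G_S=\E\prod_{k\in S}L_k,\qquad L_k=\sigma_k+\sum_i\frac{v_{ki}\xi_i}{b_i}.
\]
The same expansion shows that $\E[\xi_i\prod_{k\in S}L_k]/G_S$ is one plus the mean queue length at $i$.

Write $G$ for the constant with all $N$ drivers. A superscript $-k$ refers to the network without driver $k$, whose mean queue lengths are $q_i^{-k}$. Driver $k$ travels with probability $\sigma_kG^{-k}/G$, so her fare rate is $\lambda_k=G^{-k}/G$. Consequently
\begin{equation}
\label{eq:rate}
\frac1{\lambda_k}=\sigma_k+\sum_i\frac{v_{ki}}{b_i}\,(1+q_i^{-k}).
\end{equation}
Each driver therefore seeks to minimize $G$, which is linear in her route. The minimum of $G$ over $Y^N$ is attained at a tuple of vertices, and vertices are routes. This tuple is a Nash equilibrium.

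\underline{Step 2: Drivers' revenue.} Fix any pure Nash equilibrium. Let $R=\sum_k\lambda_k$ and $H=p\cdot h=\lambda N$. Driver $k$ minimizes \eqref{eq:rate} over routes, and hence over $Y$. Compare with an optimal solution of \eqref{eq:T} for $h/H$. Since $h\le b$,
\[
H/\lambda_k\le T_1(h)+n+N-1-m^{-k},
\]
where $m^{-k}$ is the mean number of traveling drivers in the network without $k$.

The ride vector $v$ of that network satisfies $v\le b$ and $T_1(v)\le m^{-k}$. Call its revenue $R^{-k}$. In the frictionless equilibrium, $w_i>0$ implies $h_i=b_i$. Thus \eqref{eq:drop} applies and gives $T_1(h)-m^{-k}\le(H-R^{-k})/\lambda$. It follows that
\begin{equation}
\label{eq:nash}
H/\lambda_k\le2N+n-1-NR^{-k}/H.
\end{equation}

Let $\tilde\E$ denote expectation with density $\prod_kL_k/G$. Then $\lambda_k=\tilde\E L_k^{-1}$ and $\lambda_kR^{-k}=\sum_{j\ne k}\tilde\E[L_j^{-1}L_k^{-1}]$. By Jensen's inequality and $L_k^{-1}\le D$,
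\[
\sum_k\lambda_kR^{-k}=\tilde\E\Big(\sum_kL_k^{-1}\Big)^2-\sum_k\tilde\E L_k^{-2}\ge R^2-DR.
\]
Multiply \eqref{eq:nash} by $\lambda_kH/N$ and sum over $k$. Since $H\le DT_1(h)\le DN$, we obtain
\[
(H-R)^2\le R\,[(n-1)H/N+D]\le nDR.
\]
Hence $R\ge H-\sqrt{nDH}$.

\underline{Step 3: AVs' revenue.} Split an optimal solution of \eqref{eq:T} for $a$ into its recurrent classes. Suppose that class $c$ has $n_c$ queues, moving mass $m_c$ and revenue $A_c\le Dm_c$. Assign $K=\lfloor m_c\rfloor$ AVs to its route. This is feasible because $\sum_cm_c=M$.

Within a class, visit rates are proportional to the service rates $a_i$. The normalizing constants $G(0),G(1),\dots$ for its possible populations are therefore the convolution of $(m_c^j/j!)_{j\ge0}$ with $n_c$ copies of $(1,1,\dots)$. This sequence is log-concave, since convolution preserves log-concavity. We set $G(j)=0$ for $j<0$.

A given queue holds at least $l$ vehicles with probability $G(K-l)/G(K)$. By log-concavity this is at most $\phi^l$, where $\phi=G(K-1)/G(K)<1$ is the fraction of the planned rides that are served. Counting vehicles gives
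\[
m_c-1\le K\le\phi\,m_c+\frac{n_c\phi}{1-\phi},
\]
so $(1-\phi)^2m_c\le n_c$. The class thus loses at most $\sqrt{n_cDA_c}$. By the Cauchy--Schwarz inequality, the AVs earn at least $p\cdot a-\sqrt{nD\,p\cdot a}$.

Adding the two bounds, the revenue is at least $W-\sqrt{2nDW}$ with $W=p\cdot(a+h)$. By Theorem~\ref{thm:main}, $\frac{1+\sqrt\rho}2\,\OPT\le W\le\OPT$.
\end{proof}

When demand and fleet size grow in proportion, the error in Theorem~\ref{thm:finite} is a fraction $O((N+M)^{-1/2})$ of $\OPT$.

\section{Numerical Study}
\label{sec:num}

Table~\ref{tab:1} evaluates our formulas for $\beta=1$. Its last column is $2\sqrt\rho/(1+\sqrt\rho)$, the autonomous fraction that driver priority needs in order to match the guarantee of imitation.

\begin{table}[h]
\caption{Worst-Case Share of the Optimal Revenue}
\label{tab:1}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$ & Driver & Imitation with & Bound for & Matching\\
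 & priority & AV priority & all policies & fraction\\
\hline
0.01 & 0.503 & 0.550 & 0.552 & 0.18\\
0.05 & 0.513 & 0.612 & 0.622 & 0.37\\
0.10 & 0.526 & 0.658 & 0.676 & 0.48\\
0.25 & 0.571 & 0.750 & 0.786 & 0.67\\
0.50 & 0.667 & 0.854 & 0.875 & 0.83\\
\hline
\end{tabular}
\end{table}

A natural alternative to imitation is the \emph{AV-first} policy of \cite{Gao}. It maximizes the AVs' own profit and leaves all remaining demand to the drivers. The model of \cite{Gao} is frictionless, with $\beta=1$, fixed fleet sizes and prices proportional to trip times. With zero driving cost, its profit is $p\cdot a+(1-\gamma)\,p\cdot h$. The conjecture in \cite{Gao} is that AV-first loses at most $20\%$ of the profit of the best policy in every network. The following example shows that this fails when the drivers' share $\gamma$ is small.

\begin{prop}
There are networks with symmetric travel times, prices $p_i=\tau_i$ and zero driving cost in which AV-first loses more than $20\%$ of the best profit, for any $\gamma\in(0,0.1)$.
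\end{prop}
\begin{proof}
Take AV mass $18$, driver mass $40$ and two rings far apart. Locations $1,2,3,4$ form a ring with arcs $9,\epsilon,10,11$. Locations $5,6,7$ form a ring with arcs $14,\epsilon,14$. There is unit demand for the rides $1\to2$, $2\to1$, $3\to4$, $4\to1$, $5\to6$ and $7\to5$.

The AVs earn at most $18$, with equality only if they never drive empty. No ride ends at $3$ or $7$, so AV-first serves exactly $1\to2$ and $2\to1$. By \eqref{eq:ring}, the remaining rides on the first ring earn at most $21/30=0.7$ per unit time. If $\lambda>0.7$, the drivers avoid them by \eqref{eq:drop}, and $40\lambda\le28$, a contradiction. The profit is therefore at most $18+28(1-\gamma)$.

Now let $g$ consist of all rides except $2\to1$. Then $p\cdot g=58$ and $T_1(g)\le58+2\epsilon$. Give the AVs $a=18g/(58+2\epsilon)$, and offer the drivers only the demand $g-a$. We have $p\cdot(g-a)\ge40$, $T_1(g-a)\le40+2\epsilon$ and $40\ge T_1(h)\ge p\cdot h=40\lambda$. Drivers wait only where they exhaust the offered demand, so \eqref{eq:drop} applies at $v=g-a$. It gives $40(1-\lambda)^2\le2\epsilon$. As $\epsilon\to0$, the profit of this policy tends to $18+40(1-\gamma)$.

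Finally, $18+28(1-\gamma)<0.8\,[18+40(1-\gamma)]$ when $\gamma<0.1$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We quantified how far AVs correct the behavior of drivers who are paid a share of the fare. Without driver turnover, an autonomous fraction $\rho$ that imitates the drivers and has priority recovers exactly a fraction $\sqrt\rho$ of the worst-case loss. Under the driver priority assumed in \cite{Wei19}, even optimal routing recovers only $\rho/(2-\rho)$ of it. Early in the transition to autonomy, the worst-case benefit of AVs therefore comes mainly from the dispatch rule.

Several questions remain. At intermediate $\rho$ we have determined the guarantee of the best possible policy only to within $\Delta(\rho)<0.044$. Our upper bounds hold prices fixed, and our model assumes stationary demand and identical drivers. It would be interesting to know whether the square-root law persists when demand varies over time or when drivers react to observed queue lengths.

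\end{document}
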